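\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{them}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\subreg}{{\rm subreg}_AF(\bar x,\bar y)}

\begin{document}

\title{On Metric Subregularity for Convex Constraint Systems\\ under Pointwise Tangential Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metric subregularity of a convex constraint system is equivalent to an inequality between contingent cones and graphical derivatives, required with one constant at all solutions near the reference point. We determine what this inequality gives when every point may have its own constant. To a finite-dimensional solution set we attach finitely many exposed faces, and we prove that the inequality on a set of points forces subregularity of every system with this solution set if and only if the set meets each of these faces. Hence the common constant can be dropped exactly when the solution set is locally a cone. This description fails in every infinite-dimensional Banach space. For pointwise bounds in $L^p$ the common constant can always be dropped, and in a separable infinite-dimensional space the solution sets for which it can be dropped form a $\mathbf\Pi^1_2$-complete class.
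\end{abstract}

\section{Introduction}

Convex inequalities, conic constraints and convex feasibility problems can all be written as a constraint system
\begin{equation}\label{sys}
\bar y\in F(x),\qquad x\in A.
\end{equation}
Here $X$ and $Y$ are real Banach spaces, $F:X\rightrightarrows Y$ has a closed convex graph, $A\subset X$ is closed and convex, and $\bar y\in Y$. The solution set and the residual of \eqref{sys} are
\[
S:=F^{-1}(\bar y)\cap A,\qquad r(x):=d(\bar y,F(x))+d(x,A).
\]
The system is \emph{metrically subregular} at $\bar x\in S$ if, for some $\tau>0$,
\begin{equation}\label{sub}
d(x,S)\le\tau\, r(x)\quad\text{for all $x$ near $\bar x$}.
\end{equation}
The infimum of such $\tau$ is the modulus $\subreg$. See \cite{BD,Io} for the role of this property in optimization, and \cite{Han,WTY} for recent work without convexity.

At a solution $z$, the linearized form of \eqref{sub} is the \emph{tangential inequality}
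\begin{equation}\label{tan}
d(h,T(S,z))\le\tau\big(d(0,DF(z,\bar y)(h))+d(h,T(A,z))\big)\quad\forall h\in X.
\end{equation}
Let $\tau(z)\in[0,+\infty]$ be the infimum of the $\tau>0$ that satisfy \eqref{tan}. Huang and Wei \cite[Theorem 3.1]{HW} proved that
\begin{equation}\label{HW}
\subreg=\inf_{\delta>0}\ \sup\{\tau(z):z\in S,\ \|z-\bar x\|<\delta\}.
\end{equation}
This is the primal counterpart of the characterization of Zheng and Ng \cite{ZN2} by the strong basic constraint qualification (strong BCQ). Both require a common constant at all nearby solutions. By \cite[Theorem 3.2]{HW}, the single point $\bar x$ is enough when $S$ is \emph{locally conical} at $\bar x$, that is, when $S$ agrees near $\bar x$ with $\bar x+T(S,\bar x)$. The use of this hypothesis goes back to Zheng and Ng (see \cite{ZN1,ZN2}). It also appears in the modulus formula of Li, Meng and Yang \cite{LMY}, and its geometry is studied in \cite{MRY}.

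Other earlier work on pointwise conditions consists of examples and of further sufficient conditions. Bauschke, Borwein and Tseng \cite{BBT} and Hu \cite{Hu} gave examples in which constraint qualifications hold but error bounds fail. For finitely many differentiable convex inequalities, qualifications at all nearby points suffice \cite{Li,Hu}. The recession cores of \cite{ZN2} reduce the set of points to be checked, while retaining a common constant.

We ask the following question, which we have not found in the literature. \emph{Given $S$ and $\bar x$, at which points $z$ must one know that $\tau(z)<+\infty$ in order to conclude subregularity at $\bar x$, whatever the system that defines $S$?} We call an adequate set of points a test set. In particular, we ask whether the common constant in \eqref{HW} can be dropped for any sets other than the locally conical ones.

For finite-dimensional $S$ the answer is complete. There are finitely many exposed faces of $S$, possibly empty, such that the test sets are exactly the sets meeting all of them (Theorem \ref{main}). If one face is missed, not even a H\"older or logarithmic error bound follows. For example, at any singular matrix of the positive semidefinite cone, the test sets are the sets containing the origin. As a consequence, the hypothesis of \cite[Theorem 3.2]{HW} is necessary, even when the tangential inequality is assumed at every solution near $\bar x$ (Theorem \ref{conv}).

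In infinite dimensions that hypothesis is no longer necessary. If $S$ is given by pointwise bounds in $L^p$, finiteness of $\tau(\cdot)$ near $\bar x$ always implies subregularity (Theorem \ref{box}). Every infinite-dimensional Banach space contains a convex set with interior points for which this implication holds although no countable test set exists (Corollary \ref{dim}). Finally, in the separable case no Borel, analytic or coanalytic condition on $S$ can take the place of local conicity (Theorem \ref{pi}).

Section 2 fixes the terminology and records two elementary estimates. Section 3 gives a sequential criterion for test sets and treats finite-dimensional solution sets. Section 4 deals with infinite dimensions, and Section 5 concludes.

\section{Preliminaries}

We write $B(x,\delta)$ for an open ball, $t^+:=\max\{t,0\}$ and $\N:=\{1,2,\dots\}$. The distance to the empty set is $+\infty$. The contingent cone $T(C,c)$ of a closed convex set $C$ at $c\in C$ is the closure of the union of the sets $(C-c)/t$, which increase as $t\downarrow0$. The graphical derivative $DF(z,\bar y)$ is the mapping with graph $T({\rm gph}\,F,(z,\bar y))$.

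Let $S\subset X$ be nonempty, closed and convex. We denote by $M$ its closed affine hull and by $\ri S$ its interior relative to $M$. For $z\in S$ put
\[
S_z:=z+T(S,z),\qquad\text{so that}\quad S\subset S_z\subset M.
\]
For a continuous convex $f:X\to[0,+\infty)$, \emph{the system $f\le0$} means \eqref{sys} with $Y=\R$, $F(x)=[f(x),+\infty)$, $\bar y=0$ and $A=X$. Its residual is $f$.

\begin{defi}
Let $\bar x\in S$. A nonempty set $D\subset S$ is a \emph{test set} at $\bar x$ if every system \eqref{sys} that has solution set $S$ and satisfies $\tau(z)<+\infty$ for all $z\in D$ is metrically subregular at $\bar x$. The set $S$ has the \emph{uniform boundedness property} (UB) at $\bar x$ if $S\cap B(\bar x,\delta)$ is a test set at $\bar x$ for every $\delta>0$.
\end{defi}

By \eqref{HW}, property (UB) says that $\tau(\cdot)$ is bounded near $\bar x$ whenever it is finite near $\bar x$.

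The first lemma isolates a computation from the proof of \cite[Theorem 3.1]{HW}. The second is the usual use of an interior point, as in Robinson \cite{Rob}.

\begin{lem}\label{L1}
For $z\in S$ and $\tau>0$, inequality \eqref{tan} holds if and only if
\[
d(x,S_z)\le\tau\, r(x)\quad\forall x\in X.
\]
\end{lem}

\begin{proof}
Convexity gives $F(x)-\bar y\subset DF(z,\bar y)(x-z)$ and $A-z\subset T(A,z)$. So \eqref{tan} with $h=x-z$ yields the displayed estimate.

Conversely, let $v\in DF(z,\bar y)(h)$ and $w\in T(A,z)$. There are $(h_n,v_n,w_n)\to(h,v,w)$ and $t_n>0$ with $\bar y+t_nv_n\in F(z+t_nh_n)$ and $z+t_nw_n\in A$. The estimate at $x=z+t_nh_n$, divided by $t_n$, gives
\[
d(h_n,T(S,z))\le\tau(\|v_n\|+\|h_n-w_n\|).
\]
Let $n\to\infty$ and take the infimum over $v$ and $w$.
\end{proof}

\begin{lem}\label{L2}
Suppose that $\hat x\in S$, $\rho>0$ and $B(\hat x,\rho)\cap M\subset S$. If $z\in S$, $v\in M$, $t\in(0,1]$ and $d(v,S_z)<t\rho$, then $(1-t)v+t\hat x\in S_z$.
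\end{lem}

\begin{proof}
Take $s\in S_z$ with $\|v-s\|<t\rho$. The point $x':=\hat x+\frac{1-t}{t}(v-s)$ lies in $B(\hat x,\rho)\cap M\subset S_z$, and $(1-t)v+t\hat x=(1-t)s+tx'$.
\end{proof}

\section{Main results}

Fix a closed convex set $S\subset X$ and a point $\bar x\in S$. We say that a sequence $(u_m)$ is \emph{hidden from} $D\subset S$ if $u_m\notin S$ for all $m$, $u_m\to\bar x$, and
\[
\text{for each $z\in D$,}\quad u_m\in S_z\ \text{ for all but finitely many $m$}.
\]
The name comes from viewing $X\setminus S_z$ as the region visible from $z$; see \cite{MS} for visibility of convex sets. A \emph{gauge} is a nondecreasing function $\psi:[0,+\infty)\to[0,+\infty)$ with $\psi(t)\to0$ as $t\downarrow0$.

\begin{pro}\label{hid}
Let $\emptyset\ne D\subset S$.
\begin{enumerate}
\item[(i)] Suppose that $(u_m)$ is hidden from $D$, and let $\psi$ be a gauge. Then there is a convex $1$-Lipschitz function $f\ge0$ with zero set $S$ such that the system $f\le0$ satisfies $\tau(z)<+\infty$ for all $z\in D$, while $\psi(f(u_m))/d(u_m,S)\to0$. In particular, $D$ is not a test set at $\bar x$.
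\item[(ii)] If $\ri S\ne\emptyset$ and no sequence is hidden from $D$, then $D$ is a test set at $\bar x$.
\end{enumerate}
\end{pro}

\begin{proof}
(i) Choose $\beta_m>0$ with $\psi(\beta_m)\le d(u_m,S)/m$. For $z\in D$ the number
\[
c_z:=\max\Big\{1,\ \sup_m\frac{d(u_m,S_z)}{\beta_m}\Big\}
\]
is finite, because only finitely many terms are nonzero. For each $j\in\N$, only finitely many $m$ satisfy $d(u_m,S)>1/j$. Hence there is $\alpha_j\in(0,1]$ with $\alpha_j(d(u_m,S)-1/j)^+\le\beta_m$ for all $m$. Put
\[
f(x):=\max\Big\{\sup_{z\in D}\frac{d(x,S_z)}{c_z},\ \sup_{j\in\N}\alpha_j\Big(d(x,S)-\frac1j\Big)^+\Big\}.
\]
This function is convex and $1$-Lipschitz, vanishes exactly on $S$, and satisfies $f(u_m)\le\beta_m$. Lemma \ref{L1} gives $\tau(z)\le c_z$ for $z\in D$. The last assertion is the case $\psi(t)=t$.

(ii) Suppose that some system with solution set $S$ has $\tau(\cdot)$ finite on $D$ and is not subregular at $\bar x$. Then there are $v_m\to\bar x$ with $d(v_m,S)>m\,r(v_m)$. By Lemma \ref{L1},
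\begin{equation}\label{small}
d(v_m,S_z)=o\big(d(v_m,S)\big)\quad\text{for each } z\in D.
\end{equation}
Since $D\neq\emptyset$ and $S_z\subset M$, we can move each $v_m$ into $M$ by a displacement of size $o(d(v_m,S))$. This preserves \eqref{small}. Discarding finitely many terms, we may therefore assume that $v_m\in M\setminus S$.

Take $\hat x$ and $\rho$ as in Lemma \ref{L2}, and put
\[
R:=\sup_m\|v_m-\hat x\|,\qquad t_m:=\frac{d(v_m,S)}{2R}\le\frac12,\qquad u_m:=(1-t_m)v_m+t_m\hat x.
\]
Then $\|u_m-v_m\|\le d(v_m,S)/2$, so $u_m\notin S$ and $u_m\to\bar x$. For $z\in D$, \eqref{small} gives $d(v_m,S_z)<t_m\rho$ for large $m$, and then $u_m\in S_z$ by Lemma \ref{L2}. Thus $(u_m)$ is hidden from $D$.
\end{proof}

\medskip
For the rest of this section $S$ is finite-dimensional; the space $X$ need not be. If $\bar x\in\ri S$, every $S_z$ agrees with $S$ near $\bar x$, and every nonempty $D\subset S$ is a test set by Proposition \ref{hid}. So suppose that $\bar x\notin\ri S$, and fix $\hat x$ and $\rho$ as in Lemma \ref{L2}.

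Let $\mathcal A$ be the space of real affine functions on $M$, with a Euclidean norm, and let
\[
\mathcal L:=\{\ell\in\mathcal A:\ \ell\le0\text{ on }S,\ \ell(\hat x)=-1\}.
\]
This set is compact because $\hat x\in\ri S$. Separation in $M$ gives
\begin{equation}\label{sep}
S_z=\{u\in M:\ \ell(u)\le0\text{ for all $\ell\in\mathcal L$ with }\ell(z)=0\}\qquad(z\in S).
\end{equation}
Call $x\in S$ \emph{smooth} if exactly one member of $\mathcal L$ vanishes at $x$, and denote that member by $\ell_x$. The relative boundary of $S$ is the level set $\{\gamma=1\}$ of the Minkowski functional
\[
\gamma(u):=\inf\{t>0:u-\hat x\in t(S-\hat x)\}\qquad(u\in M).
\]
A point of this level set is smooth if $\gamma$ is differentiable there. The points of differentiability are dense in $M$ \cite[Theorem 25.5]{Roc} and invariant under dilations centered at $\hat x$. Hence smooth points are dense in the relative boundary, and the sets
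\[
E_\delta:=\{\ell_x:\ x\text{ is smooth},\ \|x-\bar x\|<\delta\}\qquad(\delta>0)
\]
are nonempty.

Consider the finite unions of linear subspaces of $\mathcal A$ that contain $E_\delta$ for some $\delta>0$. This family is closed under finite intersections. Its members are algebraic sets, so by Hilbert's basis theorem it has no infinite strictly decreasing chain. It therefore has a smallest member
\[
Z=W_1\cup\dots\cup W_k,
\]
where we write the union so that no subspace $W_i$ is contained in another.

\begin{defi}
The \emph{critical faces} of $S$ at $\bar x$ are the sets
\[
G_i:=\{z\in S:\ \ell(z)=0\ \ \forall\ell\in W_i\},\qquad i=1,\dots,k.
\]
\end{defi}

Changing $\hat x$ only rescales the functions $\ell_x$, so it does not change the $G_i$. By part (c) of the next lemma, $W_i$ has a nonempty basis consisting of members of $\mathcal L$. The sum of this basis shows that $G_i$ is a proper exposed face of $S$, possibly empty. It need not contain $\bar x$.

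\begin{lem}\label{L3}
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is a neighborhood $V$ of $\bar x$ such that each $u\in(V\cap M)\setminus S$ satisfies $\ell(u)>0$ for some $\ell\in E_\delta$.
\item[(b)] For $z\in S$, let $\kappa_z$ be the norm of the functional $\ell\mapsto\ell(z)$ on $\mathcal A$. If $x$ is smooth and $\varepsilon>0$, there is $u\in M\setminus S$ with $\|u-x\|<\varepsilon$ such that
\[
u\in S_z\quad\text{for all $z\in S$ with }|\ell_x(z)|>\kappa_z\varepsilon.
\]
\item[(c)] For every $i$ and $\delta>0$, the set $E_\delta\cap W_i$ is nonempty and is not contained in a finite union of proper subspaces of $W_i$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $u\in M\setminus S$, so that $\gamma(u)>1$. The point $x:=\hat x+(u-\hat x)/\gamma(u)$ is in the relative boundary of $S$. Since $\gamma$ is continuous and $\gamma(\bar x)=1$, we have $x\in B(\bar x,\delta)$ when $u$ is close to $\bar x$. Take smooth points $x_j\to x$ in $B(\bar x,\delta)$ such that $\ell_{x_j}$ converges to some $\ell\in\mathcal L$. Then $\ell(x)=0$, whence $\ell(u)=\gamma(u)-1>0$. Thus $\ell_{x_j}(u)>0$ for large $j$.

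(b) Put $u:=x+s(x-\hat x)$ with $s>0$. For $\ell\in\mathcal L$ we have $\ell(u)=(1+s)\ell(x)+s$. In particular $\ell_x(u)>0$, so $u\notin S$. Moreover $\ell(u)>0$ implies $-s<\ell(x)\le0$. Since $\mathcal L$ is compact and $x$ is smooth, we can take $s$ so small that $\|u-x\|<\varepsilon$ and that $\|\ell-\ell_x\|<\varepsilon$ for all $\ell\in\mathcal L$ with $\ell(u)>0$. If $u\notin S_z$, then by \eqref{sep} one such $\ell$ vanishes at $z$. Hence $|\ell_x(z)|\le\kappa_z\varepsilon$.

(c) Suppose that $E_\delta\cap W_i\subset U$, where $U$ is a finite, possibly empty, union of proper subspaces of $W_i$. Then $U\cup\bigcup_{j\ne i}W_j$ contains $E_{\delta'}$ for small $\delta'$. It therefore contains $Z$, and hence $W_i$. This is impossible, since a real vector space is not a finite union of proper subspaces.
\end{proof}

The next lemma lets us choose $\varepsilon$ in (b) simultaneously for uncountably many points $z$.

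\begin{lem}\label{L4}
Let $(w_m)$ be a sequence in a finite-dimensional normed space $W$, and suppose that each nonzero $\lambda\in W^*$ satisfies $\lambda(w_m)\neq0$ for all large $m$. Then, after passing to a subsequence, there are positive numbers $\varepsilon_m\to0$ such that $|\lambda(w_m)|/\varepsilon_m\to+\infty$ for every nonzero $\lambda\in W^*$.
\end{lem}

\begin{proof}
We prove the assertion for the nonzero $\lambda$ in a subspace $\Lambda\subset W^*$, by induction on $\dim\Lambda$. If $\Lambda=\{0\}$, take $\varepsilon_m=1/m$. Otherwise let $\sigma_m$ be the norm of $w_m$ as a functional on $\Lambda$. It is positive for large $m$. Along a subsequence, $w_m/\sigma_m$ converges in $\Lambda^*$ to some $\omega$ of norm one. Thus $|\lambda(w_m)|/\sigma_m$ has a positive limit for each $\lambda\in\Lambda\setminus\ker\omega$. The induction hypothesis for $\ker\omega$ gives a further subsequence and numbers $\varepsilon'_m$. Put $\varepsilon_m:=\min\{\varepsilon_m',\sigma_m/m\}$.
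\end{proof}

We can now describe all test sets.

\begin{them}\label{main}
Let $S$ be finite-dimensional, let $\bar x\in S\setminus\ri S$, and let $G_1,\dots,G_k$ be the critical faces of $S$ at $\bar x$. A set $D\subset S$ is a test set at $\bar x$ if and only if it meets every $G_i$. More precisely:
\begin{enumerate}
\item[(i)] If $z_i\in G_i$ for $i=1,\dots,k$, then $S$ agrees with $S_{z_1}\cap\dots\cap S_{z_k}$ near $\bar x$, and every system \eqref{sys} with solution set $S$ satisfies
\begin{equation}\label{est}
\subreg\le\Big(1+\frac{2\|\bar x-\hat x\|}{\rho}\Big)\max_{1\le i\le k}\tau(z_i).
\end{equation}
\item[(ii)] For each $i$ and each gauge $\psi$, there is a convex $1$-Lipschitz function $f\ge0$ with zero set $S$ such that the system $f\le0$ satisfies $\tau(z)<+\infty$ for all $z\in S\setminus G_i$, and
\[
\liminf_{x\to\bar x,\ x\notin S}\frac{\psi(f(x))}{d(x,S)}=0.
\]
\end{enumerate}
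\end{them}

\begin{proof}
(i) Choose $\delta$ with $E_\delta\subset Z$, and take $V$ from Lemma \ref{L3}(a). Let $u\in V\cap\bigcap_iS_{z_i}$. Each $\ell\in E_\delta$ belongs to some $W_i$, so it vanishes at $z_i$, and \eqref{sep} gives $\ell(u)\le0$. As $u\in M$, it follows that $u\in S$. This proves the first assertion.

Put $e(x):=\max_id(x,S_{z_i})$, and note that $e(x)\le\|x-\bar x\|$. Given $\varepsilon>e(x)$, choose $v\in S_{z_1}\subset M$ with $\|x-v\|<\varepsilon$. Then $d(v,S_{z_i})<2\varepsilon$ for all $i$. Set $t:=2\varepsilon/\rho$ and $w:=(1-t)v+t\hat x$. If $\|x-\bar x\|$ and $\varepsilon$ are small, then $t\le1$ and $w\in V$. Lemma \ref{L2} gives $w\in\bigcap_iS_{z_i}$, so $w\in S$. Therefore
\[
d(x,S)\le\|x-v\|+t\|v-\hat x\|\le\varepsilon\Big(1+\frac{2(\|x-\hat x\|+\varepsilon)}{\rho}\Big).
\]
Letting $\varepsilon\downarrow e(x)$, we obtain for all $x$ near $\bar x$
\[
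d(x,S)\le\Big(1+\frac{2\|\bar x-\hat x\|+4\|x-\bar x\|}{\rho}\Big)e(x).
\]
By Lemma \ref{L1}, $e(x)\le\tau r(x)$ whenever $\tau>\max_i\tau(z_i)$. This proves \eqref{est}.

(ii) By Lemma \ref{L3}(c), we can choose inductively smooth points $x_m\in B(\bar x,1/m)$ such that $\ell_{x_m}$ belongs to $W_i$ but to no proper subspace of $W_i$ spanned by earlier terms. The terms lying in a given hyperplane through the origin of $W_i$ are then linearly independent, so there are finitely many of them. Apply Lemma \ref{L4} to obtain a subsequence and numbers $\varepsilon_m\to0$. Let $u_m$ be given by Lemma \ref{L3}(b) for $x_m$ and $\varepsilon_m$. Then $u_m\notin S$ and $u_m\to\bar x$.

If $z\in S\setminus G_i$, evaluation at $z$ is a nonzero linear functional on $W_i$. Hence $|\ell_{x_m}(z)|>\kappa_z\varepsilon_m$, and so $u_m\in S_z$, for all large $m$. Thus $(u_m)$ is hidden from $S\setminus G_i$, and Proposition \ref{hid}(i) supplies $f$.

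The description of test sets follows from (i), and from (ii) with $\psi(t)=t$.
\end{proof}

The implication (c)$\Rightarrow$(b) below is the qualitative part of \cite[Theorem 3.2]{HW}. The new implication is (a)$\Rightarrow$(c).

\begin{them}\label{conv}
Let $S$ be finite-dimensional and $\bar x\in S$. The following are equivalent:
\begin{enumerate}
\item[(a)] $S$ has property {\rm(UB)} at $\bar x$;
\item[(b)] $\{\bar x\}$ is a test set at $\bar x$;
\item[(c)] $S$ is locally conical at $\bar x$.
\end{enumerate}
\end{them}

\begin{proof}
Under (c), no sequence is hidden from $\{\bar x\}$, so (b) holds by Proposition \ref{hid}. Clearly (b) implies (a). Assume (a). If $\bar x\in\ri S$, then (c) holds. Otherwise, by Theorem \ref{main}, each critical face meets every neighborhood of $\bar x$. These faces are closed, so they all contain $\bar x$. Theorem \ref{main}(i) with $z_1=\dots=z_k=\bar x$ gives (c).
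\end{proof}

When distant points may also be tested, a larger class of sets appears.

\begin{cor}
Let $S$ be compact and finite-dimensional. Then $S$ is a test set at each of its points if and only if $S=S_{z_1}\cap\dots\cap S_{z_n}$ for finitely many $z_1,\dots,z_n\in S$.
\end{cor}

\begin{proof}
If $S$ is such an intersection, no sequence is hidden from $S$, and Proposition \ref{hid}(ii) applies. Conversely, by Theorem \ref{main}, each point of $S$ has an open neighborhood in which $S$ agrees with a finite intersection of sets $S_z$ (this is trivial on $\ri S$). By compactness, a single finite intersection $C$ agrees with $S$ on an open set containing $S$. Then $S$ is open and closed in the convex set $C$, so $S=C$.
\end{proof}

\begin{exa}
Let $\bar x$ be a relative boundary point of $S$.

(1) If $S$ is a polyhedron and $\delta$ is small, $E_\delta$ has one element for each facet through $\bar x$. These facets are the critical faces.

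(2) Suppose that $\dim S\ge2$ and the relative boundary contains no segment. Then $\ell_x$ vanishes on $S$ only at $x$, so every $E_\delta$ is infinite. Some $W_i$ contains two different functions $\ell_x$, and then $G_i=\emptyset$. There is no test set.

(3) Let $S$ be the cone of positive semidefinite $n\times n$ matrices, $n\ge2$, and let $\hat x=I$. The smooth points are the matrices $x$ of rank $n-1$, and $\ell_x(u)=-v^\top uv$ for a unit vector $v\in\ker x$. Conjugation by orthogonal matrices near $I$ shows that the vectors $v$ arising in $E_\delta$ fill a nonempty open subset of the sphere. A nonzero quadratic form vanishes only on a closed nowhere dense subset of the sphere, so $Z$ is the space of all linear functions. Hence $k=1$ and $G_1=\{0\}$. The tangential inequality at the origin implies subregularity at $\bar x$, whereas its validity at all the other points of the cone does not.
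\end{exa}

The function in Theorem \ref{main}(ii) is built from a sequence. Restricting attention to semialgebraic data does not, however, produce more test sets.

\begin{pro}
Let $S$ be a closed convex semialgebraic subset of the Euclidean space $\R^n$, and let $G_i$ be a critical face at $\bar x\in S\setminus\ri S$. There is a semialgebraic convex function $f:\R^n\to[0,+\infty)$ with zero set $S$ such that the system $f\le0$ satisfies $\tau(z)<+\infty$ for all $z\in S\setminus G_i$ and is not metrically subregular at $\bar x$.
\end{pro}

\begin{proof}
We use the Tarski--Seidenberg theorem, analytic cylindrical cell decomposition, semialgebraic choice and Puiseux expansions; see \cite{BCR,DM}. Put $q:=\dim W_i$.

We first find an analytic semialgebraic arc $t\mapsto(x(t),\ell_{x(t)})$, $0<t<t_0$, such that the points $x(t)$ are smooth, $x(t)\to\bar x$ as $t\downarrow0$, and the functions $\ell_{x(t)}$ span $W_i$. Decompose the semialgebraic set
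\[
\{(\|x-\bar x\|,x,\ell_x):\ x\text{ is smooth},\ \|x-\bar x\|<1,\ \ell_x\in W_i\}
\]
into finitely many analytic cylindrical cells. By Lemma \ref{L3}(c), there is a cell $\Gamma$ whose first coordinates have infimum $0$ and whose last components span $W_i$. If the first coordinate vanishes on $\Gamma$, take $x(t)\equiv\bar x$. Otherwise there is an analytic semialgebraic diffeomorphism $\Phi:(0,t_0)\times\R^d\to\Gamma$ preserving the first coordinate. Choose $q$ points $(s_j,y_j)$ whose images have linearly independent last components. After a small perturbation the $s_j$ are distinct. If $y(\cdot)$ is a polynomial map with $y(s_j)=y_j$, then $\Phi(t,y(t))$ gives the required arc.

For nonzero $\lambda\in W_i^*$, the function $\lambda(\ell_{x(t)})$ is analytic, semialgebraic and not identically zero. It is therefore asymptotic to $ct^\alpha$ as $t\downarrow0$, with $c\ne0$. Functions with different exponents $\alpha$ are linearly independent, so at most $q$ exponents occur. Let $N\in\N$ exceed all of them. Apply Lemma \ref{L3}(b) to $x(t)$ with $\varepsilon=t^N$, choosing the resulting points $u(t)$ semialgebraically. Then $u$ is continuous on some interval $(0,t_1]$, $u(t)\notin S$, and $u(t)\to\bar x$. For each $z\in S\setminus G_i$ we have $|\ell_{x(t)}(z)|/t^N\to+\infty$, so $u(t)\in S_z$ for all small $t$. Consequently
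\[
c_z:=\max\Big\{1,\ \sup_{0<t\le t_1}\frac{d(u(t),S_z)}{d(u(t),S)^2}\Big\}<+\infty.
\]
The function
\[
f(x):=\max\Big\{d(x,S)^2,\ \sup_{z\in S\setminus G_i}\frac{d(x,S_z)}{c_z}\Big\}
\]
is finite, convex and semialgebraic, with zero set $S$. Lemma \ref{L1} gives $\tau(z)\le c_z$ on $S\setminus G_i$. Subregularity fails because $f(u(t))=d(u(t),S)^2$.
\end{proof}

\begin{rem}
In \cite[Theorem 3.1 and Proposition 4.1]{HW}, the comparison of \eqref{tan} with the strong BCQ of \cite{ZN2} is carried out one point at a time. It shows that $\tau(z)<+\infty$ exactly when the strong BCQ holds at $z$. All our results can therefore be read as results on the strong BCQ with point-dependent constants.
\end{rem}

\section{Infinite-dimensional solution sets}

We begin with a standard class of sets for which the common constant in \eqref{HW} is never needed.

\begin{them}\label{box}
Let $X=L^p(\Omega,\mu)$ with $1\le p\le\infty$, let $a,b:\Omega\to[-\infty,+\infty]$ be measurable, and let
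\[
S=\{x\in X:\ a\le x\le b\ \text{a.e.}\}.
\]
A system \eqref{sys} with solution set $S$ is metrically subregular at $\bar x\in S$ if and only if $\tau(z)<+\infty$ for all $z\in S$ near $\bar x$. Thus $S$ has property {\rm(UB)} at each of its points.
\end{them}

\begin{proof}
Necessity follows from \eqref{HW}. For sufficiency, suppose that the system is not subregular at $\bar x$, and let $\delta>0$. We find $z\in S\cap B(\bar x,\delta)$ with $\tau(z)=+\infty$.

Choose $u_m$ with $d(u_m,S)>m\,r(u_m)$ and $\sum_m\|u_m-\bar x\|<\delta$. Truncation gives
\[
d(u_m,S)\le\|(u_m-b)^+\|+\|(a-u_m)^+\|.
\]
By symmetry, we may assume that $\|(u_m-b)^+\|\ge d(u_m,S)/2$ for infinitely many $m$. Put
\[
w:=\sum_m|u_m-\bar x|,\qquad z:=\min\{b,\ \bar x+w\}.
\]
Then $\bar x\le z\le\bar x+w$ and $z\le b$, so $z\in S\cap B(\bar x,\delta)$. On the set $\{u_m>b\}$ we have $z=b$. Every element of $S-z$, and hence of $T(S,z)$, is nonpositive a.e.\ on that set. For infinitely many $m$ it follows that
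\[
d(u_m,S_z)\ge\|(u_m-b)^+\|>\frac m2\,r(u_m).
\]
By Lemma \ref{L1}, $\tau(z)=+\infty$.
\end{proof}

Such sets need not be locally conical. For $S=\{x\in L^2(0,1):|x|\le1\}$, the interior of $S$ is empty and $T(S,0)=X$. Here $\tau(0)=0$ for every system, so the reference point $0$ alone gives no information.

We next give a construction that works in every infinite-dimensional space. Identify subsets of $\N$ with points of $\{0,1\}^{\N}$. Let $\mathfrak H$ be the collection of compact families $\K\subset\{0,1\}^{\N}$ that contain all singletons and are closed under taking subsets. A family $\K\in\mathfrak H$ is \emph{tall} if every infinite subset of $\N$ contains an infinite member of $\K$.

Let $\dim X=\infty$. Take a normalized basic sequence $(e_n)_{n\ge0}$ in $X$ \cite[Theorem 1.a.5]{LT}, and extend its coefficient functionals to a bounded sequence $(e_n^*)_{n\ge0}$ in $X^*$. The functionals $a_n:=e_n^*-e_0^*$, $n\in\N$, are uniformly bounded and satisfy $a_n(e_0)=-1$ and $a_n(e_j)=\delta_{nj}$ for $j\in\N$. Define
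\[
P:=\{x:a_n(x)\le0\ \ \forall n\},\qquad Q:=\{x:a_n(x)\le16^{-n}\ \ \forall n\},
\]
\[
w_H:=\sum_{n\in H}8^{-n}e_n-\sum_{n\in\N\setminus H}2^{-n}e_n\qquad(H\subset\N).
\]
For $\K\in\mathfrak H$, let $C(\K)$ be the convex cone generated by $P$ and $\{w_H:H\in\K\}$, and put
\[
S(\K):=\overline{C(\K)}\cap Q.
\]
This closed convex set contains $P$. In particular, it contains $0$ and has $e_0$ as an interior point.

\begin{them}\label{tall}
Let $\K\in\mathfrak H$, $S=S(\K)$ and $\bar x=0$.
\begin{enumerate}
\item[(i)] If $\K$ is tall, then $S$ has property {\rm(UB)} at $0$.
\item[(ii)] If $\K$ is not tall, then there is no test set at $0$.
\item[(iii)] If $\N$ is not a finite union of members of $\K$, then there is no finite or countable test set at $0$.
\end{enumerate}
\end{them}

\begin{proof}
Write $C:=C(\K)$. We claim that
\begin{equation}\label{I}
I(x):=\{n\in\N:a_n(x)>0\}\in\K\qquad\text{for all }x\in\overline C.
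\end{equation}
First let $x=y+\sum_j\mu_jw_{H_j}$ be a finite sum with $y\in P$, $\mu_j\ge0$ and $H_j\in\K$. If all $\mu_j$ vanish, then $I(x)=\emptyset$. Otherwise rescale so that $\sum_j\mu_j=1$, and let $\theta_n$ be the sum of those $\mu_j$ for which $n\notin H_j$. For $n\in I(x)$,
\[
0<a_n(x)\le8^{-n}-2^{-n}\theta_n,
\]
so $\theta_n<4^{-n}$. Hence $\sum_{n\in I(x)}\theta_n<1$, and some $H_j$ must contain $I(x)$. Thus $I(x)\in\K$. Now let $x\in\overline C$. Each finite subset of $I(x)$ is contained in $I(x')$ for some $x'\in C$ near $x$, and so belongs to $\K$. Since $\K$ is closed, \eqref{I} follows.

For nonempty $H\in\K$ with least element $h$, put
\[
z_H:=\sum_{n\in H}16^{-n}e_n-2^{-h}\sum_{n\in\N\setminus H}2^{-n}e_n.
\]
For $n\in H$ we have $16^{-n}\le2^{-h}8^{-n}$. Hence $z_H-2^{-h}w_H\in P$ and $\|z_H\|\le2^{-h}$. Also $z_H\in Q$, so $z_H\in S$. For $n\in H$, the functional $a_n$ attains its maximum over $S$ at $z_H$. Therefore
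\begin{equation}\label{see}
a_n\le16^{-n}\ \text{ on }S_{z_H}\qquad(n\in H).
\end{equation}

Next put $v_n:=2z_{\{n\}}$. Then $v_n\in C$, $a_n(v_n)=2\cdot16^{-n}$, and $a_j(v_n)<0$ for $j\ne n$. In particular $v_n\notin S$, and $v_n\to0$. If $z\in S$ and $a_n(z)\le0$, then $(z+v_n)/2$ belongs to $\overline C\cap Q=S$. Thus
\begin{equation}\label{notsee}
v_n\in S_z\qquad(z\in S,\ n\notin I(z)).
\end{equation}

(i) Let $\delta>0$, and let $u_m\to0$ with $u_m\notin S$. By Proposition \ref{hid}(ii), it suffices to show that $(u_m)$ is not hidden from $S\cap B(0,\delta)$. If $u_m\notin\overline C$ for infinitely many $m$, this follows from $S_0\subset\overline C$. Otherwise, for each large $m$ there is $n(m)$ with $a_{n(m)}(u_m)>16^{-n(m)}$. Since $u_m\to0$ and $(a_n)$ is bounded, $n(m)\to\infty$. By tallness, the set of values $n(m)$ contains an infinite $H\in\K$ with $2^{-\min H}<\delta$. Then $z_H\in S\cap B(0,\delta)$, and \eqref{see} shows that $u_m\notin S_{z_H}$ for infinitely many $m$.

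(ii) Let $J\subset\N$ be an infinite set containing no infinite member of $\K$. By \eqref{I}, $J\cap I(z)$ is finite for every $z\in S$. By \eqref{notsee}, $(v_n)_{n\in J}$ is hidden from $S$. Now apply Proposition \ref{hid}(i).

(iii) Let $D=\{z_1,z_2,\dots\}\subset S$, with repetitions allowed. By \eqref{I}, and because $\K$ contains the singletons, we can choose $n_m>m$ outside $I(z_1)\cup\dots\cup I(z_m)$. By \eqref{notsee}, $(v_{n_m})$ is hidden from $D$, and Proposition \ref{hid}(i) applies again.
\end{proof}

\begin{cor}\label{dim}
For a Banach space $X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $X$ is finite-dimensional;
\item[(b)] every closed convex subset of $X$ with property {\rm(UB)} at a point is locally conical there;
\item[(c)] for every closed convex $S\subset X$ and $\bar x\in S$, each test set at $\bar x$ contains a finite one.
\end{enumerate}
If $X$ is infinite-dimensional, it contains a closed convex set with nonempty interior that has property {\rm(UB)} at $0$ but no countable test set at $0$.
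\end{cor}

\begin{proof}
Section 3 shows that (a) implies (b) and (c). If $\dim X=\infty$, take
\[
\K:=\Big\{H\subset\N:\ \sum_{n\in H}\frac1n\le1\Big\}.
\]
This family belongs to $\mathfrak H$ and is tall. Finitely many of its members cannot cover $\N$, because the harmonic series diverges. Theorem \ref{tall} gives the last assertion, so (c) fails. Also (b) fails, since local conicity of $S(\K)$ would make $\{0\}$ a test set by Proposition \ref{hid}(ii).
\end{proof}

For sets with interior points, Proposition \ref{hid} characterizes (UB) by a condition of the form ``for every sequence there is a point''. In finite dimensions Theorem \ref{conv} reduces this to local conicity. We finish by showing that no comparable reduction exists in infinite dimensions.

We follow the terminology of \cite{Ke}. For separable $X$, the nonempty closed subsets of $X$ form a standard Borel space under the Effros structure, which is generated by the sets $\{S:S\cap U\ne\emptyset\}$ with $U$ open. A set is $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set, and $\mathbf\Pi^1_2$ if its complement is $\mathbf\Sigma^1_2$. We call a $\mathbf\Pi^1_2$ set \emph{complete} if every $\mathbf\Pi^1_2$ subset of the Cantor space is its preimage under a Borel map.

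We use the following result of Greb\'ik and Hru\v s\'ak \cite[Proposition 3 and its proof]{GH}, which they attribute in essence to Becker, Kahane and Louveau \cite{BKL}. In the hyperspace of compact subsets of $\{0,1\}^{\N}$, the set
\[
\mathcal T:=\{\K:\ \text{every infinite $J\subset\N$ has infinite intersection with some member of $\K$}\}
\]
is $\mathbf\Pi^1_2$-complete.

\begin{them}\label{pi}
Let $X$ be a separable infinite-dimensional Banach space. The closed convex sets that have nonempty interior, contain $0$, and have property {\rm(UB)} at $0$ form a $\mathbf\Pi^1_2$-complete class. In particular, this class is neither analytic nor coanalytic, nor even $\mathbf\Sigma^1_2$.
\end{them}

\begin{proof}
The function $d(x,S)$ is continuous in $x$ and Borel in $S$, hence jointly Borel. Convexity of $S$, the relation $0\in S$ and the existence of interior points can be tested on its values at countably many points, so they are Borel conditions. For convex $S$ and $z\in S$,
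\[
d(u,S_z)=\inf_{j\in\N}\ j\,d\Big(z+\frac{u-z}{j},\,S\Big),
\]
so the relation $u\notin S_z$ is Borel in $(S,z,u)$. By Proposition \ref{hid}, a set $S$ with interior points has (UB) at $0$ exactly when the following holds: for every $j\in\N$ and every sequence $u_m\to0$ outside $S$, there is $z\in S\cap B(0,1/j)$ with $u_m\notin S_z$ for infinitely many $m$. This is a $\mathbf\Pi^1_2$ condition.

For completeness, add to a compact family all singletons, the empty set, and all subsets of its members. This defines a continuous map into $\mathfrak H$, and the image is tall exactly when the original family belongs to $\mathcal T$. By Theorem \ref{tall}, it remains to check that $\K\mapsto S(\K)$ is Borel on $\mathfrak H$.

Let $U\subset X$ be open. If $x\in S(\K)\cap U$, then $x+te_0\in\overline{C(\K)}\cap U\cap\operatorname{int}Q$ for small $t>0$. Hence
\[
S(\K)\cap U\ne\emptyset\quad\Longleftrightarrow\quad C(\K)\cap U\cap\operatorname{int}Q\ne\emptyset.
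\]
Each element of $C(\K)$ involves only finitely many vectors $w_H$, and $H\mapsto w_H$ is norm continuous. So the right-hand side defines an open subset of $\mathfrak H$.
\end{proof}

\section{Conclusions}

We have examined how much of the tangential characterization of metric subregularity survives without a common constant. For a finite-dimensional solution set, the test sets are exactly the sets that meet finitely many critical faces, and the locally conical case of \cite{HW} is the only one in which arbitrarily small neighborhoods of the reference point are test sets. In infinite dimensions there are further uniform boundedness principles, for instance for pointwise bounds in $L^p$. They may depend on uncountably many points, and in separable spaces the sequential criterion of Proposition \ref{hid} for sets with interior points has the lowest possible descriptive complexity. For infinite-dimensional sets with empty relative interior, that criterion remains necessary; we do not know whether it is sufficient.

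\begin{thebibliography}{99}

\bibitem{BBT} Bauschke, H.H., Borwein, J.M., Tseng, P.: Bounded linear regularity, strong CHIP, and CHIP are distinct properties. J. Convex Anal. 7, 395--412 (2000)

\bibitem{BKL} Becker, H., Kahane, S., Louveau, A.: Some complete $\Sigma^1_2$ sets in harmonic analysis. Trans. Amer. Math. Soc. 339, 323--336 (1993)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{BD} Burke, J.V., Deng, S.: Weak sharp minima revisited, part II: application to linear regularity and error bounds. Math. Program. 104, 235--261 (2005)

\bibitem{DM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996)

\bibitem{GH} Greb\'ik, J., Hru\v s\'ak, M.: No minimal tall Borel ideal in the Kat\v etov order. Fund. Math. 248 (2020); numbering as in arXiv:1708.05322

\bibitem{Han} Han, Y.: Global and local error bounds: characterizations via directional derivatives and tangent cones. arXiv:2607.29004 (2026)

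\bibitem{Hu} Hu, H.: Characterizations of the strong basic constraint qualifications. Math. Oper. Res. 30, 956--965 (2005)

\bibitem{HW} Huang, L., Wei, Z.: On metric subregularity for convex constraint systems by primal equivalent conditions. arXiv:1610.05671 (2016)

\bibitem{Io} Ioffe, A.D.: Metric regularity---a survey. Part II. Applications. J. Aust. Math. Soc. 101, 376--417 (2016)

\bibitem{Ke} Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

\bibitem{LMY} Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. 171 (2018); arXiv:1608.03360

\bibitem{Li} Li, W.: Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. SIAM J. Optim. 7, 966--978 (1997)

\bibitem{LT} Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer, Berlin (1977)

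\bibitem{MRY} Meng, K.W., Roshchina, V., Yang, X.Q.: On local coincidence of a convex set and its tangent cone. J. Optim. Theory Appl. 164, 123--137 (2015)

\bibitem{MS} Moreno, J.P., Seeger, A.: External analysis of boundary points of convex sets: illumination and visibility. Math. Scand. 105, 265--286 (2009)

\bibitem{Rob} Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control 13, 271--273 (1975)

\bibitem{Roc} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{WTY} Wei, Z., Th\'era, M., Yao, J.-C.: Metric subregularity of multifunctions and applications to characterizations of Asplund spaces. arXiv:2509.11004 (2025)

\bibitem{ZN1} Zheng, X.Y., Ng, K.F.: Metric regularity and constraint qualifications for convex inequalities on Banach spaces. SIAM J. Optim. 14, 757--772 (2004)

\bibitem{ZN2} Zheng, X.Y., Ng, K.F.: Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. SIAM J. Optim. 18, 437--460 (2007)

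\end{thebibliography}

\end{document}
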